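\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Tube}{\mathcal{R}}
\newcommand{\uL}{u_{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\opt}{\iota^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Asymptotically least restrictive safety certification of state feedback laws under chance constraints}
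\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter should keep a learning controller within its constraints and override it as rarely as possible. The probabilistic model predictive safety certification scheme of Wabersich, Hewing, Carron and Zeilinger meets chance constraints at every time step, but it can keep overriding a controller that is safe on its own. We construct a randomized filter that meets the same chance constraints for arbitrary learning inputs and has the optimal long-run intervention frequency whenever the learning input settles on a time-invariant state feedback. Almost surely, this frequency is no larger than the expected frequency of any safe controller that knows the true dynamics and the feedback. In particular, it is zero if the feedback is safe. We assume compact polytopic constraints, a feasible tube design with a strict probability margin, and a linear model whose unknown error is bounded, continuous, and Lipschitz in the input with known bounds. The noise is i.i.d.\ with a known positive continuous density and a finite moment of some positive order. The optimality is asymptotic. In a scalar example, no safe filter attains it uniformly over feedback laws, and every tube design modifies some safe constant input with probability at least one half at every step.
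\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} filters separate two tasks in learning-based control. A learning algorithm proposes inputs in pursuit of performance, and a filter replaces those proposals that it cannot certify~\cite{linearMPSC,survey}. When the noise is unbounded, safety is commonly expressed by chance constraints: at each time step, the state and the input must be admissible with prescribed probabilities.

Wabersich, Hewing, Carron and Zeilinger~\cite{pmpsc} proved that this specification can be enforced for all times and all learning inputs. Their probabilistic model predictive safety certification (PMPSC) scheme confines a nominal state to tightened constraints and keeps the true state in a probabilistic tube around it. Their main theorem~\cite[Theorem~IV.5]{pmpsc} does not say how often the learner is overridden. The tube reserves room for every direction of the noise and every admissible model error, and it fixes one linear feedback. A controller that satisfies the chance constraints by itself may therefore be modified at a constant rate forever.

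Removing this loss is not only a matter of computing a smaller tube. A safe feedback law may take a risky action whenever the noise drives the state into some rare region. A filter that accepts this action must still refuse a learner that takes the same action because the clock has reached a particular time. Both learners can have the same average violation rate, yet only the second breaks the chance constraint.

We resolve the conflict as follows. The filter runs a control sequence of its own, called a script, which has no access to the clock. It accepts the learner's input when that input is close to the script's. Excess violations are counted and compensated by running a backup law, which bounds their average over every long window. A random starting time turns this bound into a bound at each time step. Every script is safe when run in this way, so the filter is free to search for the one that interferes least.

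\textit{Contributions:}
We start from the hypotheses of~\cite[Theorem~IV.5]{pmpsc} with compact constraints and a convex terminal set. We add a strict probability margin, a noise distribution with a positive continuous density and some finite moment, and a continuous model error that is Lipschitz in the input. Theorem~\ref{thm:main} then gives one filter, which does not know the model error or the learner, with the following properties.
\begin{itemize}
\item It satisfies the chance constraints at every time step for every learning input.
\item Its long-run intervention frequency never exceeds that of PMPSC during the periods in which it runs PMPSC.
\item If the learning input settles on a time-invariant Borel state feedback (Definition~\ref{def:settle}), safe or not, its long-run intervention frequency is almost surely at most the infimum over \emph{all} safe causal controllers with full knowledge.
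\end{itemize}
The third property has no counterpart in~\cite{pmpsc} or, to our knowledge, in later work on chance constraints imposed at every step. We prove no convergence rate and make no claim of practical efficiency. Section~\ref{sec:example} shows that a rate uniform over feedback laws is impossible for any safe filter.

\section{Related Work}
When constraints must hold surely, a maximal robust control invariant set defines a least restrictive filter, see the survey~\cite{survey}. Predictive filters~\cite{linearMPSC} approximate such a set implicitly. A chance constraint couples all noise realizations, so this description does not carry over.

The stochastic model predictive control methods behind PMPSC use probabilistic reachable sets~\cite{prs} and indirect feedback~\cite{indirect}. They have since been extended to interpolated initial states~\cite{interp}, nonlinear dynamics~\cite{nonlinear}, and online risk allocation with gain selection~\cite{barbosa}. Bartos et al.~\cite{bartos} optimize affine disturbance feedback online and retain closed-loop chance constraints for linear systems with Gaussian noise. Schie{\ss}l et al.~\cite{schiessl} prove averaged near-optimality for linear systems, and Hutchinson et al.~\cite{hutchinson} obtain square-root regret for adaptive linear-quadratic control with chance constraints. These works design controllers for a given cost. They do not bound the interventions on an unknown external feedback law by those of the best safe controller.

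For probabilistic safety in Markov decision processes, Hamel-De le Court et al.~\cite{hamel} build shields by adding a risk budget to the state. Closest to our question, Heck et al.~\cite{heck} show that a shield cannot in general make every policy safe and also leave every safe policy unchanged, and they introduce weaker guarantees. Proposition~\ref{prop:limits} is an obstruction of the same kind for our specification. Theorem~\ref{thm:main} shows that, for state feedback laws, it disappears in the long run.

Several ingredients of our construction are known. Korda et al.~\cite{korda} control the average violation by reacting to past violations. Making a process stationary by a random shift is classical~\cite{hurd}. Greedy selection with sparse forced exploration goes back to Robbins~\cite{robbins}, and de Farias and Megiddo~\cite{farias} test strategies over growing phases in a reactive environment. We also use Harris' ergodic theorem in the form of Hairer and Mattingly~\cite{harris}.

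\section{Preliminaries and Problem Statement}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $y_+=\max\{y,0\}$, and $\mathcal A\ominus\mathcal B=\{y: y+\mathcal B\subseteq\mathcal A\}$. The standard normal distribution function is $\Phi$. The total variation distance is $\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$; it bounds the difference of the expectations of any $[0,1]$-valued function. The letter $C$ denotes constants that depend only on the known data in Assumptions~\ref{ass:model} and~\ref{ass:tube}, the model, the constraints and the initial state. Its value may change from line to line.

\subsection{Problem statement}
As in~\cite{pmpsc}, the system is
\begin{equation}\label{eq:system}
x(k+1)=Ax(k)+Bu(k)+d(x(k),u(k))+w(k),
\end{equation}
with $x(k)\in\RR^n$, $u(k)\in\RR^m$, known matrices $A,B$, a given initial state $x(0)=x_0$, and an unknown model error $d$.

\begin{assumption}[Model error and noise]\label{ass:model}
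The function $d$ is continuous, takes values in a known compact set $\WW$, and is Lipschitz in $u$ with a known constant $L$. The noise is i.i.d.\ with a known, continuous, strictly positive density, and $\EE\norm{w(0)}^{2b}<\infty$ for some $b\in(0,1]$.
\end{assumption}

Let $\omega(\delta)$ be the supremum of the total variation distance between the laws of $w(0)$ and $w(0)+y$ over $\norm y\le(\norm B+L)\delta$. Changing the input by at most $\delta$ changes the law of the next state by at most $\omega(\delta)$. Since translation is continuous in $L^1$, we have $\omega(\delta)\to0$ as $\delta\to0$.

The constraint sets $\XX$ and $\UU$ are compact polytopes. Let $\chi_x(k)$ and $\chi_u(k)$ be the indicators of $x(k)\notin\XX$ and $u(k)\notin\UU$. For probability levels $p_c=1-\eps_c$, the chance constraints are
\begin{equation}\label{eq:cc}
\EE\,\chi_c(k)\le\eps_c\qquad\text{for all }k\ge0,\ c\in\{x,u\}.
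\end{equation}

At step $k$ the learner proposes $\uL(k)$, the filter returns $u(k)$, and then $w(k)$ is drawn independently of everything so far. Learner and filter may use the whole past and may randomize. Each random number of the filter is independent of everything preceding it, and may be shown to the learner once drawn. We denote by $\FF_k$ the history up to and including $x(k)$. A filter is \emph{safe} if \eqref{eq:cc} holds for every learner. Its number of interventions is
\[
I(T)=\#\{k<T: u(k)\ne\uL(k)\}.
\]

\begin{definition}\label{def:opt}
The \emph{least intervention frequency} of a Borel map $\pi:\RR^n\to\RR^m$ is
\[
\opt(\pi)=\inf_\Gamma\ \liminf_{T\to\infty}\frac1T\sum_{k<T}\Pr\big(u(k)\ne\pi(x(k))\big).
\]
The infimum is over all controllers $u(k)=\Gamma_k(x(0),\dots,x(k),\zeta)$, with $\Gamma_k$ Borel and $\zeta$ uniform on $[0,1]$, under which the true system satisfies~\eqref{eq:cc}.
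\end{definition}

The controller $\Gamma$ may depend on $d$ and $\pi$. Any safe filter fed with $\uL(k)=\pi(x(k))$ is such a controller, so
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\EE\, I(T)/T\ge\opt(\pi)
\end{equation}
for every safe filter. If $\pi$ satisfies \eqref{eq:cc} by itself, then $\opt(\pi)=0$. We seek one safe filter that attains \eqref{eq:lower} for all $d$ and $\pi$, also when the learner only approaches $\pi$.

\begin{definition}\label{def:settle}
Along a given run, the learning input \emph{settles on} $\pi$ if, for all $r,\delta>0$, every sufficiently large $k$ with $\norm{x(k)}\le r$ satisfies $\norm{\uL(k)-\pi(x(k))}\le\delta$ and
\[
\pi(x(k))\in\UU\ \Rightarrow\ \uL(k)\in\UU .
\]
\end{definition}

This holds if the learner eventually applies $\pi$, or if it uses $\UU$-valued policies that converge to $\pi$ uniformly on bounded sets. The implication excludes proposals that approach the boundary of $\UU$ from outside, each of which would be a violation.

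\section{Asymptotically least restrictive safety certification}
We first recall PMPSC and extract a backup law from it. We then show how to run an arbitrary script safely, and finally combine the two.

\subsection{Tube-based safety certification scheme}
Given a nominal state $z(k)$ and a horizon $N\ge1$, PMPSC solves
\begin{equation}\label{eq:pmpsc}
\begin{aligned}
\min_{z_i,v_i}\ &\norm{\uL(k)-v_0-K(x(k)-z(k))}\\
\text{s.t. }\ &z_0=z(k),\quad z_{i+1}=Az_i+Bv_i,\quad z_N\in\ZZ_f,\\
&z_i\in\XX\ominus\Tube_x,\quad v_i\in\UU\ominus K\Tube_u,\quad 0\le i<N.
\end{aligned}
\end{equation}
It applies $u(k)=v_0^*+K(x(k)-z(k))$ and sets $z(k+1)=z_1^*$. We call this a \emph{tube step}. The error $e=x-z$ obeys
\begin{equation}\label{eq:error}
e(k+1)=(A+BK)e(k)+d(k)+w(k),\quad d(k)\in\WW .
\end{equation}

\begin{assumption}[Tube design with margin]\label{ass:tube}
The matrix $A+BK$ is Schur. There is a known $\Delta>0$ such that $\Pr(e(k)\in\Tube_c)\ge p_c+\Delta$ for all $k$ and $c$, whenever $e(0)=0$ and \eqref{eq:error} holds with a causal sequence $d(k)\in\WW$. The set $\ZZ_f\subseteq\XX\ominus\Tube_x$ is compact and convex, and each $z\in\ZZ_f$ admits $v\in\UU\ominus K\Tube_u$ with $Az+Bv\in\ZZ_f$. Problem~\eqref{eq:pmpsc} is feasible for $z(0)=x_0$.
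\end{assumption}

Sets $\Tube_c$ of this kind are constructed in~\cite[Lemma~V.3]{pmpsc}. By~\cite[Theorem~IV.5]{pmpsc}, problem \eqref{eq:pmpsc} remains feasible once it is feasible, and tube steps started from $z(0)=x(0)$ satisfy
\begin{equation}\label{eq:tube}
\EE\,\chi_c(k)\le\eps_c-\Delta .
\end{equation}
The same bound holds for any causally chosen nominal trajectory in the tightened sets, since a violation then implies $e(k)\notin\Tube_c$.

A limit point of the time averages of a nominal trajectory in $\ZZ_f$ is an equilibrium in the compact convex set $\ZZ_f\times(\UU\ominus K\Tube_u)$. We shift coordinates so that it is $(0,0)$. Then \eqref{eq:pmpsc} is feasible for $z=0$. A \emph{hold step} applies $u=Kx$, which is the tube law for $z=v=0$. Let $P$ be its transition kernel.

Since $(A,B)$ is stabilizable, placing the controllable poles at zero gives a gain $K_0$ such that $A_0=A+BK_0$ is Schur and $A_0^nB=0$. A \emph{flush} consists of $n$ consecutive steps with $u=K_0x$. A time $t$ is \emph{quiet} if there is $t'\le t$, equal to $0$ or to the end of a flush, such that all steps in $[t',t)$ are hold or tube steps. At quiet times the state is bounded in terms of the noise alone, whatever inputs came earlier. This gives the following lemma, which is proved in the appendix.

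\begin{lemma}\label{lem:mix}
There is $\lambda\in(0,1)$, depending only on the known data, such that the following holds with
\[
\Psi(k)=1+\lambda^k\norm{x(0)}^b+\sum_{s<k}\lambda^{k-1-s}\norm{w(s)}^b .
\]
(a) The kernel $P$ has a unique invariant distribution $\nu$. It has a positive density, $\int\norm x^b d\nu\le C$, and a hold step from $x\sim\nu$ violates constraint $c$ with probability at most $\eps_c-\Delta$.

\noindent(b) For any initial state, every quiet time $t$ and all $s\ge0$,
\[
\TV\big(P^s(x(t),\cdot),\nu\big)\le C\lambda^s\Psi(t).
\]
\end{lemma}

The distribution $\nu$ depends on $d$ and is used only in the analysis. If $x(0)=x_0$ or $x(0)\sim\nu$, the definition of $\Psi$ gives, for $t\le k$,
\begin{equation}\label{eq:psi}
\EE[\Psi(k)\mid\FF_t]\le C+\lambda^{k-t}\Psi(t),\qquad \EE\,\Psi(k)\le C .
\end{equation}

\subsection{Safety certification along a script}
Let $h\ge\max\{n,4/\Delta\}$ be an integer, and fix $\delta_h>0$ with
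\begin{equation}\label{eq:delta}
\omega(\delta_h)\le h^{-7}.
\end{equation}
A \emph{script of size $h$} is a sequence of Borel maps $g_s:(\RR^n)^{s+1}\times[0,1]\to\RR^m$, $0\le s<h^2$. One \emph{cycle} of the script has three parts.

\emph{1) Trial.} Draw a seed $\zeta$ uniformly from $[0,1]$. At step $s=0,\dots,h^2-1$, let $\bar u$ be $g_s$ evaluated at the states of this trial so far and at $\zeta$. Apply $\uL$ if
\begin{equation}\label{eq:pass}
\norm{\uL-\bar u}\le\delta_h\quad\text{and}\quad(\uL\in\UU\ \text{ or }\ \bar u\notin\UU),
\end{equation}
and apply $\bar u$ otherwise. Let $Q_x$ and $Q_u$ count the steps with $x\notin\XX$ and with $\bar u\notin\UU$. The \emph{excess} of the trial is
\[
Y=\max_c\,(Q_c-\eps_ch^2)_+ .
\]

\emph{2) Flush.} Apply $u=K_0x$ for $n$ steps.

\emph{3) Hold.} Apply $H=h+\lceil2(Y+3h)/\Delta\rceil$ hold steps.

By \eqref{eq:pass}, the applied input can violate $\UU$ only if $\bar u$ does. Counting with $\bar u$ ensures that the learner has no direct influence on the timing. Since $\Delta\le1$ and $Y\le h^2$,
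\begin{equation}\label{eq:length}
n+H\le\frac{2Y+9h}{\Delta},\qquad h^2+n+H\le\Lambda:=\frac{12h^2}{\Delta}\le h^4 .
\end{equation}

A \emph{frame} has $h^5$ steps. It begins with $D$ hold steps, where $D$ is uniform on $\{0,\dots,h^4-1\}$. Cycles then follow one another, and a new one is started as long as fewer than $h^5-2h^4$ steps have passed since the start of the first. The remaining steps are hold steps. By \eqref{eq:length} all cycles fit into the frame, and the frame ends with at least $h$ hold steps after a flush.

The \emph{reference run} of the script starts its first cycle at time $0$ from $x(0)\sim\nu$. It always applies $\bar u$ in trials, starts cycles by the same rule, and holds forever after the last one. It depends neither on the learner nor on $D$.

\begin{lemma}\label{lem:frame}
Suppose that it is known at a quiet time $t-h$ that $h$ hold steps will be followed by a frame with a given script of size $h$.

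\noindent(a) Given $\FF_{t-h}$ and $D$, the law of the states and seeds from time $t+D$ to the end of the frame is within $h^{-2}+C\lambda^h\Psi(t-h)$, in total variation, of the corresponding part of the reference run.

\noindent(b) Every step $k$ of the frame satisfies
\[
\EE[\chi_c(k)\mid\FF_{t-h}]\le\eps_c-\frac1h+\frac{C}{h^2}+C\lambda^h\Psi(t-h).
\]
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:mix}, the law of $x(t+D)$ is within $C\lambda^h\Psi(t-h)$ of $\nu$. Given the same states and seeds so far, both runs are in the same part of a cycle and compute the same $\bar u$. Their inputs differ by at most $\delta_h$, whatever the learner does. The conditional laws of the next state therefore differ by at most $h^{-7}$, and new seeds have the same law. Summing over at most $h^5$ transitions proves (a).

(b) Let $r_c(s)=\EE\,\chi_c(s)$ in the reference run, and put $r_c(s)=\eps_c-\Delta$ for $s<0$. Call a step $s\ge0$ \emph{late} if the steps $s-h,\dots,s$ are all hold steps. The length of a holding period is known when it begins. Hence the event that $s$ is late belongs to $\FF_{s-h}$, and on this event $s-h$ is quiet. Lemma~\ref{lem:mix} and \eqref{eq:psi} give
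\[
\EE[\chi_c(s);\,s\text{ late}]\le(\eps_c-\Delta)\Pr(s\text{ late})+C\lambda^h .
\]
Assign the charge $\eps_c-\Delta$ to late and negative steps, the charge $\chi_c(s)$ to trial steps, and the charge $1$ to all others. Then $r_c(s)$ exceeds the expected charge by at most $C\lambda^h$.

A cycle has total charge $Q_c+n+h+(\eps_c-\Delta)(H-h)$. Subtract $\eps_c-1/h$ times its length. Since $n\le h$ and $1/h\le\Delta/2\le\eps_c$, the result is at most
\[
Y+3h-\tfrac{\Delta}{2}(H-h)\le0 .
\]
A window $J$ of $h^4$ consecutive integers consists of complete cycles, at most two partial cycles, and steps of charge $\eps_c-\Delta$. Its total charge is thus at most $(\eps_c-1/h)h^4+2\Lambda$, and
\begin{equation}\label{eq:window}
\frac1{h^4}\sum_{s\in J}r_c(s)\le\eps_c-\frac1h+\frac C{h^2}.
\end{equation}

In the actual frame,
\[
\EE[\chi_c(k)\mid\FF_{t-h},D]\le r_c(k-t-D)+h^{-2}+C\lambda^h\Psi(t-h).
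\]
This follows from (a) and \eqref{eq:pass} if $k\ge t+D$, and from Lemma~\ref{lem:mix} otherwise. The position $k-t-D$ is uniform on a window of length $h^4$, so \eqref{eq:window} proves (b).
\end{proof}

\subsection{Combined safety certification scheme}\label{subsec:scheme}
The filter chooses among countably many \emph{options} $o_0,o_1,\dots$. Option $o_0$ is PMPSC. The others enumerate the \emph{listed scripts}, which are the scripts of all sizes $h\ge h_0$ of the form
\begin{equation}\label{eq:listed}
g_s=\begin{cases}\varphi_s&\text{where }\psi_s>0,\\ \mathrm{proj}_{\UU}\,\varphi_s&\text{elsewhere,}\end{cases}
\end{equation}
where $\varphi_s$ and $\psi_s$ are a vector-valued and a scalar polynomial with rational coefficients.

Time is divided into \emph{rounds} $j=j_0,j_0+1,\dots$. Round $j$ occupies $[t_j,t_{j+1})$, where $t_{j_0}=0$ and $t_{j+1}=t_j+j^2$. Each round uses one option.
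\begin{itemize}
\item A round using $o_0$ sets $z(t_j)=0$, or $z(0)=x_0$ if $j=j_0$. It draws $D$ uniformly from $\{0,\dots,j-1\}$, performs $j^2-2j-D$ tube steps, and then holds.
\item A round using a script of size $h$ performs $\lfloor(j^2-2j)/h^5\rfloor$ frames and then holds.
\end{itemize}
Thus round $j$ ends with at least $2j$ hold steps at quiet times. Its \emph{score} is the number of its hold and flush steps, plus the number of its tube and trial steps with $u\ne\uL$. The score bounds the number of interventions and is known $2j$ steps before the round ends.

The first round uses $o_0$. The option for a later round $j$ is chosen at time $t_j-j$. Option $o_i$ is \emph{eligible} if $i\le\sqrt j$ and, for a script, its size satisfies $h^5\le j$. When $j$ is a perfect square, the option is taken from a fixed schedule of eligible options in which each option occurs infinitely often. Otherwise the choice is \emph{greedy}: among the options used so far, take the first with the smallest ratio of total score to total duration.

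\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:tube} hold. There are $h_0$ and $j_0$, depending only on the known data, such that for every learner the filter above has the following properties.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:pmpsc} is feasible at every tube step, and the chance constraints \eqref{eq:cc} hold for all $k\ge0$.
\item[(ii)] On every run, $\limsup_T I(T)/T$ is at most the upper limit of the fraction of modified inputs among the tube steps of that run.
\item[(iii)] For every Borel map $\pi$, almost surely on the event that the learning input settles on $\pi$,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}I(T)/T\le\opt(\pi).
\end{equation}
One null set serves all continuous $\pi:\RR^n\to\UU$, so such a limit may depend on the run.
\end{enumerate}
If $\uL(k)=\pi(x(k))$ for all $k$, then $I(T)/T\to\opt(\pi)$ in $L^1$.
\end{theorem}

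\begin{proof}
Feasibility holds at the start of each PMPSC round and is preserved by tube steps. For \eqref{eq:cc}, let $k$ lie in round $j>j_0$ and put $\sigma=t_j-j$. The option is known at time $\sigma$. We show that, for every option,
\begin{equation}\label{eq:round}
\EE[\chi_c(k)\mid\FF_\sigma]\le\eps_c-\frac1{2j}+C\lambda^j\Psi(\sigma).
\end{equation}

Consider first a script of size $h\le j$. If $k$ lies in a frame starting at $t$, then $t-h\ge\sigma+j-h$ and Lemma~\ref{lem:frame} applies. By \eqref{eq:psi},
\[
\lambda^h\,\EE[\Psi(t-h)\mid\FF_\sigma]\le C\lambda^h+\lambda^j\Psi(\sigma).
\]
The left side of \eqref{eq:round} is therefore at most $\eps_c-1/h+C/h^2+C\lambda^j\Psi(\sigma)$. If $k$ comes after the last frame, the same bound follows from Lemma~\ref{lem:mix} at the quiet time $k-h$. Choosing $h_0\ge2C$ gives \eqref{eq:round}.

Next, consider $o_0$. Condition on $\FF_\sigma$ and $D$, and let $\tau$ be the time at which the tube steps end. Suppose $k<\tau$, and let $\beta(x)$ be the conditional probability that $\chi_c(k)=1$ given also $x(t_j)=x$. Under this conditioning, the learner's later proposals form a randomized causal strategy indexed by $x$. The law of $x(t_j)$ has a positive density, so this strategy is defined for Lebesgue almost every $x$. Take an auxiliary run that starts at $x=z=0$, holds for $s\ge1$ steps, and then performs tube steps against this strategy. By \eqref{eq:tube},
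\[
\int\beta(x)\,P^s(0,dx)\le\eps_c-\Delta .
\]
Letting $s\to\infty$ gives $\int\beta\,d\nu\le\eps_c-\Delta$. The law of $x(t_j)$ is $P^j(x(\sigma),\cdot)$, so the violation probability is at most $\eps_c-\Delta+C\lambda^j\Psi(\sigma)$.

If $k\ge\tau$, we use Lemma~\ref{lem:mix} at the quiet time $\tau$ together with \eqref{eq:psi}. The violation probability is then at most
\[
\eps_c-\Delta+C\lambda^{k-\tau}\big(1+\lambda^j\Psi(\sigma)\big).
\]
As $\tau$ is uniform on $j$ consecutive integers, averaging over both cases yields $\eps_c-\Delta+C/j+C\lambda^j\Psi(\sigma)$. This implies \eqref{eq:round} if $j_0$ is large.

Taking expectations in \eqref{eq:round} gives $\EE\,\chi_c(k)\le\eps_c-1/(2j)+C\lambda^j$. In the first round \eqref{eq:tube} applies directly, and the same averaging gives $\eps_c-\Delta+C/j_0$. Both bounds are at most $\eps_c$ for large $j_0$, which proves (i).

Part (ii) is Lemma~\ref{lem:select} below applied to $o_0$, since a PMPSC round has at most $3j$ hold steps out of $j^2$. Part (iii) follows from Lemma~\ref{lem:select} and Proposition~\ref{prop:score}. Finally, let $\uL(k)=\pi(x(k))$. By \eqref{eq:main} and bounded convergence, $\EE(I(T)/T-\opt(\pi))_+\to0$. Together with \eqref{eq:lower}, this gives convergence in $L^1$.
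\end{proof}

\begin{remark}[Random model error]
In~\cite{pmpsc} the model error depends on a random parameter, independent of the noise, and its bound holds with probability $p_\theta$. If the conditions on $d$ in Assumption~\ref{ass:model} hold with probability $p_\theta$, then Theorem~\ref{thm:main} holds conditionally on each such parameter. The unconditional probability levels are $p_\theta p_c$, as in~\cite[Lemma~V.3]{pmpsc}.
\end{remark}

\subsection{Discussion: What the guarantee covers}
The bound $\opt(\pi)$ refers to the true system. It does not involve $K$, $\Tube_x$, $\Tube_u$, $\ZZ_f$, $N$ or $\WW$. In the long run, therefore, a learner that settles pays nothing for the constraint tightening, the finite horizon, the model uncertainty, or the protection against other learners.

Exploration noise is covered if it is i.i.d.\ Gaussian and comes from a source that the filter can read and that the learner can neither foresee nor influence. It can then be appended to the state as an unconstrained coordinate with zero nominal dynamics. Compactness of $\XX$ is used only to bound the nominal state, whose new coordinate vanishes after one step. For private randomness the corresponding statement is false, by Proposition~\ref{prop:limits}.

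The theorem has limits. It needs more regularity than~\cite{pmpsc}, and the margin $\Delta$ excludes hard constraints. It does not show that any particular learning algorithm settles. Learners that keep varying in time, such as trackers of a time-indexed reference, are covered only by (i) and (ii). Finally, \eqref{eq:cc} restricts the probability of a violation and not its size. The filter may use all of the permitted risk, and violations during trials and flushes can be large.

\section{Data based selection}
It remains to show that the observed scores lead the filter to a near-optimal option. We analyze the selection rule, construct a good script, and bound its score in closed loop.

\subsection{Selection of the option}
Every option $o$ is used infinitely often. Let $\rho(o)$ be the upper limit, taken at the ends of rounds, of its ratio of total score to total duration.

\begin{lemma}\label{lem:select}
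On every run, $\limsup_T I(T)/T\le\inf_o\rho(o)$.
\end{lemma}

\begin{proof}
Fix an option $o$ and a number $\rho>\rho(o)$. From some round $j_1$ on, $o$ has been used and has ratio at most $\rho$. Any option chosen greedily from then on has ratio at most $\rho$ when it is chosen.

Consider the rounds up to $j$. They use at most $\sqrt j+1$ options. For an option chosen greedily at or after round $j_1$, take the last such round. Its score before that round is at most $\rho$ times its total duration, and that round adds at most $j^2$. Every round not yet counted either precedes $j_1$ or has a square index. Rounds with square index have total length $O(j^{5/2})$. Hence
\[
I(t_{j+1})\le\rho\,t_{j+1}+t_{j_1}+O(j^{5/2}).
\]
The claim follows because $t_j\sim j^3/3$ and $I$ is nondecreasing.
\end{proof}

\subsection{Construction of a near-optimal script}
For a Borel map $q$ and $r,\delta>0$, call a trial step a \emph{$(q,r,\delta)$-miss} if
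\[
\norm x>r,\ \text{ or }\ \norm{\bar u-q(x)}>\delta,\ \text{ or }\ \big(q(x)\notin\UU,\ \bar u\in\UU\big).
\]

\begin{lemma}\label{lem:script}
Let $\pi$ be Borel and $\eta\in(0,1)$. For every sufficiently large $h$ there are a listed script of size $h$ and an integer $r$ with the following property. In a trial that starts from $\nu$ and always applies $\bar u$, we have $\EE\,Y\le9\eta h^2$, and the expected number of $(\pi,r,\delta_h/4)$-misses is at most $(\opt(\pi)+7\eta)h^2$.
\end{lemma}

\begin{proof}
Write $\opt=\opt(\pi)$, and take $\Gamma$ in Definition~\ref{def:opt} with value below $\opt+\eta$. We first build a Borel script that restarts $\Gamma$ many times, and then approximate it by a listed one.

Start the system at $x$, but run $\Gamma$ with its first argument replaced by $x_0$. By continuity of $d$ and dominated convergence, there is a ball $\mathcal B$ around $x_0$ such that, for $x\in\mathcal B$, the law of $(\zeta,x(1))$ is within $\eta$ of its law for the initial state $x_0$. Later transitions coincide, so the same holds for $(\zeta,x(1),x(2),\dots)$. There are therefore arbitrarily large $M$ such that, in $M$ steps from any $x\in\mathcal B$, the expected number of violations of constraint $c$ is at most $1+(\eps_c+\eta)M$, and the expected number of disagreements with $\pi$ is at most $1+(\opt+2\eta)M$.

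Let $\alpha_a(x)$ be the probability that hold steps from $x$ avoid $\mathcal B$ at times $0,\dots,a$. The stationary chain is ergodic and $\nu(\mathcal B)>0$, so $\int\alpha_a\,d\nu\to0$. At a quiet time $t$, Lemma~\ref{lem:mix} gives
\[
\alpha_{2a}(x(t))\le\int\alpha_a\,d\nu+C\lambda^a\Psi(t).
\]
By \eqref{eq:psi} we can fix $a$ such that $\EE\,\alpha_a(x(t))\le\eta$ at every deterministic time that is surely quiet. Then fix $M$ as above with $a+n+1\le\eta M$, and put $M'=a+M+n$.

A \emph{segment} has $M'$ steps. It holds for at most $a$ steps until the state is in $\mathcal B$. If this happens, it runs $\Gamma$ as above for $M$ steps with a fresh seed and then flushes. Its remaining steps are hold steps. Let $g^\star$ consist of $\lfloor h^2/M'\rfloor$ segments followed by hold steps. Independent seeds can be read off the digits of one seed, so $g^\star$ is a Borel script. Every segment starts at a quiet time.

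Given the past and the starting state $x$ of a segment, its expected numbers of violations and of disagreements are at most
\[
(\eps_c+2\eta+\alpha_a(x))M'\quad\text{and}\quad(\opt+3\eta+\alpha_a(x))M'.
\]
The violation counts minus their conditional means are martingale differences bounded by $M'$, so their sum has $L^2$ norm at most $h\sqrt{M'}$. For large $h$ it follows that
\[
\EE(Q_c-\eps_ch^2)_+\le3\eta h^2+h\sqrt{M'}+M'\le4\eta h^2 .
\]
Thus $\EE\,Y\le8\eta h^2$ under $g^\star$. Likewise, the expected number of disagreements is at most $(\opt+4\eta)h^2+M'\le(\opt+5\eta)h^2$.

Now fix such an $h$. Under any Borel probability measure on a Euclidean space, every Borel function is a limit in probability of rational polynomials, by the theorems of Lusin and Weierstrass. Apply this to the law of the states and the seed under $g^\star$. Let $\varphi_s$ tend to $g_s^\star$, and let $\psi_s$ tend to $1$ where $g^\star_s\notin\UU$ and to $-1$ elsewhere. Since $\UU$ is closed and convex, the maps \eqref{eq:listed} satisfy $g_s\to g_s^\star$ in probability. Moreover, with probability tending to one, $g_s\in\UU$ exactly when $g_s^\star\in\UU$.

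Couple the trials of $g$ and $g^\star$ until their states first differ. This shows that their laws of states and seed are within $\sum_s\EE\,\omega(\norm{g_s-g^\star_s})$, with the expectation taken under $g^\star$. This sum tends to zero. Along the states of $g^\star$, with probability tending to one, both scripts have the same excess, and $g$ has a $(\pi,\infty,\delta_h/4)$-miss only where $g^\star$ disagrees with $\pi$. All counts are bounded by $h^2$. Hence some listed script has $\EE\,Y\le9\eta h^2$ and at most $(\opt+6\eta)h^2$ such misses in expectation. A sufficiently large integer $r$ adds at most $\eta h^2$.
\end{proof}

\subsection{Score of a script in closed loop}

\begin{proposition}\label{prop:score}
For every Borel map $\pi$, almost surely on the event that the learning input settles on $\pi$, we have $\inf_o\rho(o)\le\opt(\pi)$. One null set serves all continuous $\pi:\RR^n\to\UU$.
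\end{proposition}

\begin{proof}
Fix a listed script $g$ of size $h$, a Borel map $q$ and an integer $r$. Call a step \emph{matched} if it is a trial step and not a $(q,r,\delta_h/2)$-miss. Define $\bar z=\bar z(g,q,r)$ so that $(1-\bar z)h^5$ is the expected number of matched steps in the reference run. We first show that, almost surely, along the rounds that use $g$,
\begin{equation}\label{eq:lln}
\limsup_j\frac{\#\{\text{unmatched steps in round }j\}}{j^2}\le\bar z+\frac C{h^2}.
\end{equation}

Let the frames of such a round start at $\tau_1,\dots,\tau_J$, where $J\ge j-2$. Let $Z_i\in[0,1]$ be the fraction of unmatched steps in frame $i$. It is known $h$ steps before that frame ends. By Lemma~\ref{lem:frame}(a),
\[
\EE[Z_i\mid\FF_{\tau_i-h}]\le\bar z+h^{-2}+C\lambda^h\Psi(\tau_i-h).
\]
By the Azuma--Hoeffding inequality, $\sum_iZ_i$ exceeds the sum of these conditional means by more than $J^{3/4}$ with probability at most $e^{-\sqrt J/2}$. These probabilities are summable over $j$.

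The sum of $\Psi(k)$ over $t_j-j\le k<t_{j+1}$ is an affine function of the independent variables $\norm{w(s)}^b$. Its coefficients are nonnegative, bounded by $C$, and have sum at most $Cj^2$. Its mean and variance are therefore at most $Cj^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, it is almost surely at most $Cj^2$ for large $j$. At most $3j$ steps of the round lie outside frames. Hence, almost surely for large $j$, the number of unmatched steps is at most
\[
\big(\bar z+h^{-2}+Ch^5\lambda^h\big)j^2+h^5J^{3/4}+3j ,
\]
which proves \eqref{eq:lln}.

Let $\mathcal Q$ consist of the given Borel map and the projections onto $\UU$ of all rational polynomial maps. Outside one null set, \eqref{eq:lln} holds for all listed $g$, all $q\in\mathcal Q$ and all integers $r$. Take a run outside this set that settles on $\pi$, where $\pi$ is either the given map or a continuous map into $\UU$. Fix $\eta$, and take $h$, $g$ and $r$ from Lemma~\ref{lem:script}. In the first case let $q=\pi$. In the second, choose a $\UU$-valued $q\in\mathcal Q$ within $\delta_h/4$ of $\pi$ on $\{\norm x\le r\}$.

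In both cases $q(x)\in\UU$ exactly when $\pi(x)\in\UU$. By Definition~\ref{def:settle} with $\delta=\delta_h/4$, every sufficiently late matched step satisfies \eqref{eq:pass}. The score of a late round is thus at most its number of unmatched steps, and
\begin{equation}\label{eq:rho}
\rho(g)\le\bar z+C/h^2 .
\end{equation}

It remains to bound $\bar z$. Every $(q,r,\delta_h/2)$-miss is a $(\pi,r,\delta_h/4)$-miss. By Lemma~\ref{lem:script} and \eqref{eq:length}, a reference cycle started from $\nu$ has at most $\kappa h^2$ unmatched steps in expectation, where
\[
\kappa=\opt(\pi)+7\eta+(18\eta+9/h)/\Delta .
\]
The first cycle does start from $\nu$. For $s>0$, the event that a cycle starts at $s$ belongs to $\FF_{s-h}$. On this event, the conditional law of $x(s)$ is within $C\lambda^h\Psi(s-h)$ of $\nu$. There are at most $h^3$ cycles, each of length at most $\Lambda$, and at most $2h^4$ of the first $h^5$ steps lie outside them. Summing over $s<h^5$ and using \eqref{eq:psi} gives
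\[
\bar z\le\kappa+C\Lambda\lambda^h+2/h .
\]
Insert this into \eqref{eq:rho}, let $h\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Overall design procedure}
The filter is obtained from the known data as follows.

\emph{Step 1:} Design PMPSC as in~\cite[Section~V]{pmpsc} at the levels $p_c+\Delta$, and move an equilibrium in $\ZZ_f$ to the origin.

\emph{Step 2:} Compute $K_0$ by pole placement, and choose the tolerances $\delta_h$ from \eqref{eq:delta}.

\emph{Step 3:} Choose $h_0$ and $j_0$ as in the proof of Theorem~\ref{thm:main}(i).

\emph{Step 4:} Run the rounds of Section~\ref{subsec:scheme}.

Each time step solves \eqref{eq:pmpsc}, evaluates a script, or applies a linear feedback. The model error is never estimated. The proofs allow any countable family of Borel scripts of sizes $h\ge h_0$ to be added to the list, so promising candidates can be placed first.

\section{Example: A scalar system with Gaussian noise}\label{sec:example}
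Consider $x(k+1)=u(k)+w(k)$ with standard normal noise, $x_0=0$, $\WW=\{0\}$, and
\[
\XX=[-10,10],\quad\UU=[-20,20],\quad p_x=p_u=0.9 .
\]
Our assumptions hold with $K=0$, $\Tube_x=\Tube_u=[-2,2]$, $\Delta=0.05$ and $\ZZ_f=\{0\}$.

The constant laws $\pi\equiv\pm8.5$ are safe, since their risk is $\Phi(-1.5)+\Phi(-18.5)<0.07$. Theorem~\ref{thm:main} gives them intervention frequency zero. The law $\pi\equiv9$ is unsafe, with risk $r_9=\Phi(-1)+\Phi(-19)$. The smallest risk of any input is $r_0=2\Phi(-10)$, so here $\opt(\pi)=(r_9-0.1)/(r_9-r_0)\approx0.37$, and our filter attains this value. The tube above modifies all three laws at every step. Retuning does not close the gap.

\begin{proposition}\label{prop:tube}
For every PMPSC design that satisfies the hypotheses of \cite[Theorem~IV.5]{pmpsc} in this example, one of the two safe inputs $\uL\equiv\pm8.5$ is modified with probability at least $1/2$ at every step.
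\end{proposition}

\begin{proof}
Since $e(1)=w(0)$, we have $\Pr(w(0)\in\Tube_x)\ge0.9$. If $\XX\ominus\Tube_x$ contained a point $\ge8.5$ and a point $\le-8.5$, then $\Tube_x\subseteq[-1.5,1.5]$, which has probability below $0.87$. By symmetry, assume $\XX\ominus\Tube_x\subseteq(-\infty,8.5)$. Certifying $\uL=8.5$ requires $z_1=v_0=8.5-Ke(k)$ to lie in this set, and hence $Ke(k)>0$. The law of $e(k)$ is symmetric, so this has probability at most $1/2$.
\end{proof}

The same example shows that two restrictions in Theorem~\ref{thm:main} cannot be removed. Private randomness must be excluded, and the convergence cannot be uniform in $\pi$.

\begin{proposition}\label{prop:limits}
In this example, every safe filter has the following properties.

\noindent(a) Some safe learner with i.i.d.\ proposals is modified with probability at least $0.044$ at every step.

\noindent(b) For every $T\ge2$, some safe piecewise constant feedback law has $\EE\,I(T)\ge0.04\,(T-1)$.
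\end{proposition}

\begin{proof}
(a) Let the learner privately draw $\uL(k)=20$ with probability $0.05$, and $\uL(k)=0$ otherwise. Its own risk is at most $0.05+r_0$, so it is safe. Conditioning on $\uL(k)=20$ gives another learner, for which the filter must also be safe. The input $20$ causes a state violation with probability above $0.99$. Hence
\[
\Pr\big(u(k)=20\mid\uL(k)=20\big)\le0.1/0.99<0.11,
\]
and the intervention probability is at least $0.05\cdot0.89>0.044$.

(b) Divide $\RR$ into intervals of length $\theta$. Set $\pi=0$ on the interval containing $0$. On the others, set $\pi=20$ independently with probability $0.05$, and $\pi=0$ otherwise. Until an interval is visited twice, the proposals are those of the learner in (a) with its first proposal replaced by $0$. The argument for (a) applies to that learner at all $k\ge1$. The noise density is below $1$, so a repeated visit before time $T$ has probability at most $T^2\theta$. The average of $\EE\,I(T)$ over $\pi$ is thus at least $0.044(T-1)-T^3\theta$.

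For $y\in\{0,20\}$, the quantity $\Pr_w(\pi(y+w)=20)$ has mean at most $0.05$ and variance at most $\theta$ over the choice of $\pi$. With probability tending to one as $\theta\to0$, both quantities are at most $0.09$. In that case the risk of $\pi$ is at most $0.09+r_0$ at every step, so $\pi$ is safe. For small $\theta$, some safe $\pi$ therefore satisfies the claim.
\end{proof}

\section{Conclusion}
Under a strict tube margin and regularity of the noise and the model error, the safety guarantee of PMPSC is compatible with the smallest possible long-run intervention frequency for learners that settle on a state feedback. One filter achieves this without knowing the feedback or the model error. The essential step is to convert a count of violations into a guarantee at each time step by a random shift that the learner cannot undo. Our search over scripts establishes this limit but is not efficient. Rates and efficient searches for structured policy classes remain open.

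\appendix[Proof of Lemma~\ref{lem:mix}]
We use the following form of Harris' theorem~\cite{harris}. Let $V\ge0$ satisfy $PV\le\gamma V+c_0$ with $\gamma\in(0,1)$. Suppose that $P(x,\cdot)\ge\alpha\mu$ whenever $V(x)\le R$, for some $R>2c_0/(1-\gamma)$, some $\alpha>0$ and a probability measure $\mu$. Then $P$ has a unique invariant distribution $\nu$, with $\int V\,d\nu\le c_0/(1-\gamma)$ and
\begin{equation}\label{eq:harris}
\TV(P^s(x,\cdot),\nu)\le C_1\lambda_1^s(1+V(x)).
\end{equation}
The constants $C_1$ and $\lambda_1<1$ depend only on $\gamma$, $c_0$, $R$ and $\alpha$.

Choose a norm $|\cdot|$ in which $A+BK$ is a strict contraction, and let $V(x)=|x|^b$. Subadditivity of $y\mapsto y^b$ gives the drift inequality with known constants. On $\{V\le R\}$, the point $(A+BK)x+d(x,Kx)$ lies in a known compact set. The transition density is therefore bounded below on the unit ball by a known positive constant. Thus \eqref{eq:harris} holds with constants independent of $d$. The identity $\nu=\nu P$ shows that $\nu$ has a positive density. Applying \eqref{eq:tube} to hold steps from $x(0)=0$ and passing to the limit in total variation gives the violation bounds. This proves (a).

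For (b), choose $\varrho\in(0,1)$ such that $\norm{A_0^s}$ and $\norm{(A+BK)^s}$ are at most $C\varrho^s$. For arbitrary inputs, put $\tilde u(s)=u(s)-K_0x(s)$. Then
\[
x(t')=A_0^{t'}x(0)+\sum_{s<t'}A_0^{t'-1-s}\big(B\tilde u(s)+d(s)+w(s)\big).
\]
If a flush ends at $t'$, all terms containing $\tilde u$ vanish. Indeed, $\tilde u(s)=0$ for $t'-n\le s<t'$, and $A_0^{t'-1-s}B=0$ for $s<t'-n$. In hold and tube steps, $u-Kx=v-Kz$ is bounded by $C$. Propagating with $A+BK$ from $t'$ to a quiet time $t$ therefore gives
\[
\norm{x(t)}\le C\Big(1+\varrho^t\norm{x(0)}+\sum_{s<t}\varrho^{t-1-s}\norm{w(s)}\Big).
\]
This also holds if $t'=0$. With $\lambda=\max\{\lambda_1,\varrho^b\}$, subadditivity yields $1+V(x(t))\le C\Psi(t)$, and \eqref{eq:harris} proves (b).\hfill$\square$

\end{document}
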